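# AN EXACT POLYNOMIAL-TIME ALGORITHM FOR HIERARCHIES OF PSEUDOMONOTONE AFFINE AND MONOTONE PIECEWISE AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study chains of variational inequalities in which the first is posed on a rational polyhedron and each further one on the solution set of its predecessor. Each operator has rational data and is either affine and pseudomonotone with respect to its solution set, or continuous, monotone and piecewise affine. We show that the projection of a rational point onto the last solution set can be computed exactly. The time is polynomial in the dimension, the number of levels and a known bound on the bit length of the data. A separation oracle for the polyhedron and evaluation oracles for the operators suffice. The proof rests on an inequality for heights of rational subspaces. We also show that, within the same class, Tikhonov subproblems are PPAD-hard and multilevel Tikhonov weights can require exponentially many bits.

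**Keywords** Hierarchical variational inequality · Pseudomonotonicity · Polynomial-time algorithm · Height of a subspace · Tikhonov regularization

**Mathematics Subject Classification (2020)** 90C33 · 90C60 · 65K15

## 1 Introduction

Variational inequalities give a common language for optimization, complementarity and equilibrium problems [8]. Their solutions are often not unique, and a standard way of choosing among them is to pose a second variational inequality on the solution set of the first.

In this paper the number of such stages is arbitrary. Given $C\subseteq\mathbb R^n$, operators $F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$ and a point $x^g$, we consider the problem

$$\begin{cases}\min\{\|x-x^g\|: x\in S_m\},\\ \text{where } S_0=C \text{ and } S_i=\operatorname{Sol}(S_{i-1},F_i),\quad i=1,\dots,m.\end{cases}\tag{1.1}$$

Here

$$\operatorname{Sol}(K,F):=\{x\in K:\langle F(x),y-x\rangle\ge0\ \ \forall y\in K\}\tag{1.2}$$

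is the solution set of the variational inequality VI$(K,F)$.

The case $m=1$ is the bilevel problem of Dinh and Muu [6]. For a continuous operator that is pseudomonotone with respect to its solution set, they construct a sequence converging to the solution. The obstacle they identify, that $S_1$ is convex but known only implicitly, recurs at every further level.

Iterative methods are available for two or three nested problems (see [2, 3, 7] and their references). They provide asymptotic convergence or rates for residuals and gap functions. For polyhedral data one can ask for more: can (1.1), like a linear program, be solved exactly in polynomial time?

This is so for convex quadratic programs [12] and monotone linear complementarity problems [11]. The solution set of the latter has an explicit description [5, Sect. 3.1], which settles the monotone affine case for each *fixed* $m$. However, that description involves the multipliers as well as the variables, and its size can be multiplied at every level. When all levels are linear programs, each $S_i$ is a face of $C$ and a single weighted objective suffices [15]. In general $S_i$ is not a face, and it acquires new facets from the normal cones of $S_{i-1}$.

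Without monotonicity, the closest result is due to Anagnostides, Farina, Sandholm and Zhang [1]. For one Lipschitz variational inequality on a compact set that has a Minty solution, they find a point with gap at most $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$. Their method does not select among the solutions. We know of no earlier bound for (1.1) that is polynomial in $m$, even for monotone affine operators and even for the bit length of the answer. Problem (1.1) differs from leader–follower multilevel programming, where upper-level variables enter the lower levels as parameters and the linear case is already hard [10].

The classical approach to (1.1) is Tikhonov regularization. Tam, Yao and Yen [19] observed that it can destroy pseudomonotonicity and asked why one should then pass to the regularized problems at all. That question motivated [6]. For rational polyhedral data we obtain the following results.

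- Suppose that each $F_i$ is either affine and pseudomonotone with respect to its solution set, or continuous, monotone and piecewise affine. Then (1.1) can be solved exactly in polynomial time, with $m$ part of the input (Theorem 3.1). Exponentially many constraints and affine pieces are allowed.
- If all these levels are affine and $C$ is given by $p$ inequalities, then $S_m$ can be written down in polynomial time as a projection of a polyhedron with $p$ inequalities (Theorem 3.2).
- Regularization does not reproduce these results. Under the hypothesis of [6], its subproblems are PPAD-hard for one affine level, even approximately (Theorem 4.1). For monotone affine levels, its weights can need exponentially many bits (Theorem 4.2).

The hypothesis of [6] has a double role in the proof. It supplies cutting planes, and it also prevents bit lengths from doubling at each level. Examples 3.1 and 3.2 show that it cannot be replaced by convexity of the solution sets or, unless P = NP, by the existence of a Minty solution.

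## 2 Preliminaries

For a nonempty polyhedron $K$, we write $\operatorname{ri}K$ for its relative interior, $\operatorname{aff}K$ for its affine hull, and $\operatorname{dir}K$ for the subspace parallel to $\operatorname{aff}K$. Its normal cone at $x$ is $N_K(x)$. Faces are understood to be nonempty.

**Definition 2.1** [6] The operator $F$ is *pseudomonotone on $K$ with respect to its solution set* if

$$\langle F(y),y-x\rangle\ge0\qquad\forall y\in K,\ \forall x\in\operatorname{Sol}(K,F).\tag{2.1}$$

Monotone and pseudomonotone operators have this property. If $F$ is continuous and (2.1) holds, then $\operatorname{Sol}(K,F)$ is closed and convex [6, Lemma 2.2].

We use the following assumptions, in which $\alpha\ge2$ is a known integer.

(A1) $C$ is a polyhedron and each $F_i$ is continuous. For each $i$, the space $\mathbb R^n$ is a union of finitely many $n$-dimensional polyhedra, called *cells*, on each of which $F_i$ has the form $(Mx+q)/\delta$. The entries of $M$ and $q$, the number $\delta>0$, and the data of the inequalities defining $C$ and the cells are integers of absolute value at most $\alpha$.

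(A2) Each $F_i$ is pseudomonotone on $S_{i-1}$ with respect to its solution set.

(A3) Each $F_i$ is either affine and given by its coefficients, or monotone on $\mathbb R^n$.

By (A1), every $F_i$ is Lipschitz with constant $\ell:=n\alpha$. The cells need not be known. We only evaluate $F_i$ at rational points and call a separation oracle for $C$. Given a rational point, such an oracle either confirms membership or returns a strictly separating hyperplane, of length polynomial in the query and the input. *Polynomial time* refers to the Turing model with these oracles, as in [9].

A *presentation* of a polyhedron consists of a separation oracle and a bound, written in unary, on the bit length of each inequality in some system defining it.

**Lemma 2.1** [9, Theorem 6.4.9 and Sects. 6.2, 6.5]

(i) *A polyhedron is defined by inequalities of polynomial length if and only if it is generated by points and rays of polynomial length. For such polyhedra, separation and exact linear optimization reduce to each other in polynomial time.*

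(ii) *From a presentation of $K$ one can decide in polynomial time whether $K=\emptyset$ and, if it is not, compute $\operatorname{aff}K$ and a point of $\operatorname{ri}K$.*

Presentations of polyhedra therefore give presentations of their products and intersections (by separation) and of their coordinate projections (by optimization). They also give a presentation of $N_K(x)$ for rational $x\in K$: to separate a vector from this cone, maximize the corresponding linear function over $K\cap(x+[-1,1]^n)$. Each of these operations has polynomial overhead, so we may nest only a bounded number of them.

The next lemma treats one level. Its cut is the usual linesearch cut [6, 16]. A cut of this kind is combined with the ellipsoid method in [1].

**Lemma 2.2** *Let $F$ be as in* (A1) *and satisfy* (2.1) *on a presented polyhedron $K$. Then $S:=\operatorname{Sol}(K,F)$ is a polyhedron, and it has a presentation with polynomial overhead.*

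*Proof* Let $K=\{x:Ax\le b\}$. By Carathéodory's theorem, $x\in K$ belongs to $S$ exactly when $-F(x)$ lies in the cone generated by some linearly independent rows of $A$ that are active at $x$. For a fixed set of rows and a fixed cell, these conditions define a polyhedron with inequalities of polynomial length. Thus $S$ is a finite union of polyhedra generated by points and rays of polynomial length. Being closed and convex, $S$ is generated by all these points and rays together. Lemma 2.1(i) gives the required bound.

It remains to separate a rational point $x$ from $S$, and we may assume $x\in K$. Minimize $\langle F(x),y-x\rangle$ over $y\in K$ with $\|y-x\|_\infty\le1$. If the minimum is zero, then $x\in S$. Otherwise let it equal $-\gamma<0$, attained at $y$. Put $v=x+t(y-x)$ with $t=\min\{1,\gamma/(2n\ell)\}$. Then $\langle F(v),y-x\rangle\le-\gamma+tn\ell<0$. Together with (2.1), this gives

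$$\langle F(v),x-v\rangle>0\ge\langle F(v),u-v\rangle\qquad\forall u\in S.\qquad\square$$

A monotone piecewise affine level can be replaced by an affine level followed by an intersection.

**Lemma 2.3** *Let $F$ be as in* (A1) *and monotone on $\mathbb R^n$. Let $K$ be a presented polyhedron with $S:=\operatorname{Sol}(K,F)\ne\emptyset$.*

(i) *One can find in polynomial time a monotone affine piece $G(x)=(Mx+q)/\delta$ of $F$ that agrees with $F$ on $S$.*

(ii) *Let $\bar x$ be a rational point with $\operatorname{Sol}(K,G)\subseteq Y:=\bar x+\ker(M+M^T)$, and put*

$$Z:=\{x\in Y:F(x)=G(x)\}.\tag{2.2}$$

*Then $S=\operatorname{Sol}(K,G)\cap Z$. The set $Z$ is a polyhedron defined by $(M+M^T)x=(M+M^T)\bar x$ and by inequalities with integer data of absolute value at most $2\alpha^2$. It has a polynomial-time separation algorithm that uses only $G$, $\bar x$ and evaluations of $F$.*

*Proof* We use Minty's characterization

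$$v=F(x)\iff\langle F(y)-v,y-x\rangle\ge0\quad\forall y\in\mathbb R^n.\tag{2.3}$$

The forward implication is monotonicity. Conversely, if $r=v-F(x)\ne0$, then at $y=x+r/(2\ell)$ the inner product is at most $-\|r\|^2/(4\ell)$.

(i) For $x^0,x^1\in S$, the two variational inequalities and monotonicity give $\langle F(x^1)-F(x^0),x^1-x^0\rangle=0$. Hence the inner product in (2.3) is affine along the segment from $(x^0,F(x^0))$ to $(x^1,F(x^1))$. It is nonnegative at both ends, so the segment lies in the graph of $F$. Thus $F$ is affine on $S$. It therefore suffices to find the piece on a cell $\Gamma$ with $\dim(\Gamma\cap S)=\dim S$. That piece is monotone because $\Gamma$ has interior points.

Using Lemmas 2.1 and 2.2, compute $x^\circ\in\operatorname{ri}S$ and a rational basis $u_1,\dots,u_n$ of $\mathbb R^n$ whose first $k=\dim S$ vectors span $\operatorname{dir}S$. Put $y(t)=x^\circ+\sum_{j=1}^nt^ju_j$. If $h\ge0$ is a nonconstant defining inequality of a cell, then $h(y(t))$ is a nonzero polynomial with coefficients of polynomial length. So we can compute a rational $\tau>0$ of polynomial length such that none of these polynomials has a root in $(0,\tau]$.

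Let $\Gamma$ be a cell containing $y(\tau)$. Its nonconstant inequalities are strict along $y((0,\tau])$, and their values at $y(\tau)$ are rationals of polynomial length. Hence $\Gamma$ contains a ball about $y(\tau)$ whose radius is known and has polynomial length. Now $n+1$ evaluations determine the piece on $\Gamma$.

For each such inequality of $\Gamma$, the lowest nonzero coefficient of $h(y(t))$ is positive. Truncation at degree $k$ either keeps this coefficient or gives the zero polynomial. Therefore $x^\circ+\sum_{j\le k}t^ju_j\in\Gamma\cap S$ for all small $t>0$. These points affinely span $\operatorname{aff}S$, as required.

(ii) The equality $S=\operatorname{Sol}(K,G)\cap Z$ follows from (i). For fixed $y$, the function $x\mapsto\langle F(y)-G(x),y-x\rangle$ is affine on $Y$, since $\langle Mu,u\rangle=0$ on $\ker(M+M^T)$. By (2.3), $Z$ is closed and convex. For $x\in Y\setminus Z$, the point $y$ given after (2.3), with $v=G(x)$, supplies a violated affine inequality. This is the separation algorithm.

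The intersection of $Z$ with a cell is defined by the equations of $Y$, the inequalities of the cell, and the equality of two affine pieces. The last two have integer data bounded by $2\alpha^2$. As a convex finite union of polyhedra, $Z$ is a polyhedron, and it is covered by those intersections that have dimension $\dim Z$. Any one of them has the same affine hull as $Z$, and every facet of $Z$ contains a facet of one of them. So $Z$ is defined by constraints of the stated kind. $\square$

For faces $\Phi\subseteq\Phi'$ of a polyhedron $Z$, let $N(\Phi,\Phi')$ be the normal cone of $\Phi'$ at a point of $\operatorname{ri}\Phi$. Let $T(\Phi,\Phi')$ be its polar, the tangent cone.

**Definition 2.2** A *block* of $Z$ is a face of $Z$ or a cone of the form $T(\Phi,\Phi')$ or $N(\Phi,\Phi')$. The *rank* of a polyhedron $Q$, written $\operatorname{rk}Q$, is its dimension minus the dimension of its lineality space.

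Rank zero characterizes affine subspaces. The faces of $T(\Phi_0,\Phi')$ are the cones $T(\Phi_0,\Phi)$ with $\Phi_0\subseteq\Phi\subseteq\Phi'$, and the conjugate faces of its polar are the cones $N(\Phi,\Phi')$. The following table therefore lists every face $\Psi$ of a block $Q$, with the normal cone $N$ of $Q$ on $\operatorname{ri}\Psi$:

$$\begin{array}{c|c|c}Q&\Psi&N\\\hline \Phi'&\Phi&N(\Phi,\Phi')\\ T(\Phi_0,\Phi')&T(\Phi_0,\Phi)&N(\Phi,\Phi')\\ N(\Phi_0,\Phi')&N(\Phi,\Phi')&T(\Phi_0,\Phi)\end{array}\tag{2.4}$$

In every row $\Psi$ and $N$ are again blocks of $Z$, and $\operatorname{dir}\Psi$ is $\operatorname{dir}\Phi$ or $(\operatorname{dir}\Phi)^\perp$. The cone $N$ spans $(\operatorname{dir}\Psi)^\perp$ and has lineality space $(\operatorname{dir}Q)^\perp$. Hence

$$\operatorname{rk}\Psi+\operatorname{rk}N=\operatorname{rk}Q.\tag{2.5}$$

Finally, we recall Schmidt's height [14]. For a rational subspace $X\subseteq\mathbb R^d$, the *height* $H(X)$ is the covolume of the lattice $X\cap\mathbb Z^d$ in $X$, with $H(\{0\})=1$. The following facts are standard.

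**Lemma 2.4** *Let $X_0\subseteq X\subseteq\mathbb R^d$ and $Y$ be rational subspaces.*

(i) *$H(X)\ge1$, $H(X^\perp)=H(X)$ and $H(X\times Y)=H(X)H(Y)$.*

(ii) *The orthogonal projection of $X\cap\mathbb Z^d$ onto $X\cap X_0^\perp$ is a lattice of covolume $H(X)/H(X_0)$.*

(iii) *If $X$ is spanned by integer vectors of norm at most $\beta$, then $H(X)\le\beta^{\dim X}$. Conversely, multiplication by one positive integer turns the reduced row echelon basis of $X$ into integer vectors with entries bounded by $H(X)$.*

(iv) *If $A$ is an integer matrix and $\beta\ge\max\{1,\|A\|\}$, then $H(AX)\le\beta^{\dim X}H(X)$.*

Here (iii) follows from Hadamard's inequality, the Cauchy–Binet formula and Cramer's rule. For (iv), apply $A$ to the lattice in (ii) with $X_0=X\cap\ker A$.

When $A$ is the identity, the next lemma is the known inequality for the heights of the intersection and the sum of two subspaces [18].

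**Lemma 2.5** *Let $X\subseteq\mathbb R^d$ and $Y\subseteq\mathbb R^{d'}$ be rational subspaces, $A$ an integer $d'\times d$ matrix, and $\beta\ge\max\{1,\|A\|\}$. Put*

$$X_0=\{x\in X:Ax\perp Y\},\qquad Y_0=\{y\in Y:y\perp AX\}.$$

*Then $H(X_0)H(Y_0)\le\beta^{\dim Y}H(X)H(Y)$.*

*Proof* The form $\langle Ax,y\rangle$ induces a nondegenerate pairing of $X/X_0$ with $Y/Y_0$. These spaces therefore have the same dimension $r\le\dim Y$. Let $x_1,\dots,x_r$ and $y_1,\dots,y_r$ be bases of the two projected lattices from Lemma 2.4(ii). They differ from integer vectors of $X$ and $Y$ by elements of $X_0$ and $Y_0$. Hence $(\langle Ax_i,y_j\rangle)$ is a nonsingular integer matrix, and

$$1\le\big|\det(\langle Ax_i,y_j\rangle)\big|\le\beta^r\,\frac{H(X)}{H(X_0)}\,\frac{H(Y)}{H(Y_0)}.\qquad\square$$

## 3 The algorithm and its complexity

Assume (A1)–(A3), and let $x^g$ be rational. We may suppose $C\ne\emptyset$, since this can be tested.

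The algorithm keeps a list of *base polyhedra*, consisting of $C$ and at most one set (2.2) per level. It describes the current solution set in the form

$$\{x\in\mathbb R^n:(x,s_1,\dots,s_k)\in z+L\ \text{ for some } s_1\in Q_1,\dots,s_k\in Q_k\}.\tag{3.1}$$

Here $z$ is a rational point and $L$ a rational subspace of $\mathbb R^d$, with $d=n(k+1)$. Each $Q_j$ is a block of a base polyhedron. We write $w=(x,s_1,\dots,s_k)$.

**Algorithm 1** Start with $k=1$, $Q_1=C$, $z=0$ and $L=\{(x,x):x\in\mathbb R^n\}$.

*Iteration $i$* $(i=1,\dots,m)$. The data describe $S_{i-1}$ through (3.1).

*Step 1.* Use (3.1) and Lemma 2.2 to test whether $S_i=\emptyset$. If so, stop: (1.1) is infeasible. If $F_i$ is given as an affine map, put $G=F_i$. Otherwise take $G$ from Lemma 2.3(i). Write $G(x)=(Mx+q)/\delta$ with the least common denominator $\delta$, and define $B$ and $c$ by $Bw+c=(Mx+q,0,\dots,0)$.

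*Step 2.* Put

$$Q=\mathbb R^n\times\textstyle\prod_jQ_j,\qquad P=(z+L)\cap Q,\qquad P'=\{w\in P:x\in\operatorname{Sol}(S_{i-1},G)\}.$$

Find $w^\circ\in\operatorname{ri}P'$. Let $\Psi_j$ be the face of $Q_j$ with $s_j^\circ\in\operatorname{ri}\Psi_j$, and let $N_j=N_{Q_j}(s_j^\circ)$. Set

$$\Psi=\mathbb R^n\times\textstyle\prod_j\Psi_j,\qquad N=\{0\}\times\prod_jN_j,\qquad V=\operatorname{dir}\Psi.$$

*Step 3.* Compute the least-norm point $z'$ and the direction space $L'$ of the affine subspace

$$E'=\{(w,\lambda):w\in(z+L)\cap\operatorname{aff}\Psi,\ \ \lambda\in V^\perp,\ \ Bw+c+\lambda\in L^\perp\}.\tag{3.2}$$

Replace $(z,L)$ by $(z',L')$, and the blocks by $\Psi_1,\dots,\Psi_k,N_1,\dots,N_k$. Discard the blocks of rank zero. Delete from $z$ and $L$ the coordinates of these blocks and the first component of $\lambda$, which is zero.

*Step 4.* If $G$ came from Lemma 2.3, let $\bar x$ be the first component of $z$ and add the set (2.2) to the base polyhedra. Append this set as a block, and apply the map $w\mapsto(w,x)$ to $z$ and $L$.

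After iteration $m$, apply Lemma 2.2 to $S_m$ and the operator $x\mapsto x-x^g$. Return the only point of the resulting solution set.

Applying Lemma 2.2 recursively would nest $m$ ellipsoid methods and would let the bound on bit lengths grow polynomially at each level. Algorithm 1 avoids the nesting because its blocks always refer directly to base polyhedra. The bit lengths are more delicate. Since (3.2) involves both $L$ and $L^\perp$, a direct estimate of $H(L')$ contains the factor $H(L)^2$. Lemma 3.2 shows that (A2) lowers this exponent to one.

**Remark 3.1** The subspace $L$ is stored by its reduced row echelon basis. A base polyhedron (2.2) is stored by $i$, $G$ and $\bar x$. A block is stored by its type, its base polyhedron, and the reduced row echelon equations of the affine hulls of its one or two defining faces. These echelon forms are canonical, so their lengths do not depend on how they were computed.

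**Lemma 3.1** *If the data describe $S_{i-1}$ and iteration $i$ does not stop, then the new data describe $S_i$. Moreover, in Step 2,*

$$\langle Bu,u\rangle\ge0\qquad\forall u\in L\cap V.\tag{3.3}$$

*Proof* The operator $G$ satisfies (2.1) on $S_{i-1}$, by (A2) or by monotonicity. Its solution set contains $S_i$, so $P'$ is a nonempty polyhedron. Since $S_{i-1}$ is the projection of $P$, the set $P'$ is the solution set of the operator $w\mapsto Bw+c$ on $P$. All sets being polyhedral, $N_P(w)=L^\perp+N_Q(w)$. We claim that

$$P'=\{w\in(z+L)\cap\Psi:Bw+c+\lambda\in L^\perp\text{ for some }\lambda\in N\}.\tag{3.4}$$

The right side lies in $P'$ because $N\subseteq N_Q(w)$ for $w\in\Psi$. Conversely, $w^\circ\in\operatorname{ri}P'\cap\operatorname{ri}\Psi$ and $\Psi$ is a face of $Q$. Hence $P'\subseteq\Psi$ and $\operatorname{ri}P'\subseteq\operatorname{ri}\Psi$. On $\operatorname{ri}\Psi$ we have $N_Q(w)=N$, so the right side of (3.4) contains $\operatorname{ri}P'$. It is closed, being a projection of a polyhedron. This proves (3.4).

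Thus $P'$ is the projection of $E'\cap(\Psi\times N)$, and by (2.4) all $\Psi_j$ and $N_j$ are blocks. A block of rank zero equals its affine hull, so its constraint is already implied by (3.2). Deleting its coordinates does not change the projection onto $x$. After Step 3, therefore, the data describe $\operatorname{Sol}(S_{i-1},G)$.

The direction space of $E'$ is

$$L'=\{(u,\lambda)\in(L\cap V)\times V^\perp:Bu+\lambda\in L^\perp\}.\tag{3.5}$$

Its elements satisfy $\langle Bu,u\rangle=0$. If $G$ is monotone, the first component of $u$ then lies in $\ker(M+M^T)$. So $\bar x$ meets the condition of Lemma 2.3(ii), and after Step 4 the data describe $S_i$.

Finally, let $u\in L\cap V$. For small $t>0$ we have $w^\circ\pm tu\in P$, whence $\langle Bw^\circ+c,u\rangle=0$. Applying (2.1) for $G$ to the first components of $w^\circ+tu$ and $w^\circ$ gives

$$0\le\langle B(w^\circ+tu)+c,tu\rangle=t^2\langle Bu,u\rangle.\qquad\square$$

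**Lemma 3.2** *Let $L,V\subseteq\mathbb R^d$ be rational subspaces and let $B$ be an integer matrix satisfying* (3.3)*. Then the subspace* (3.5) *satisfies*

$$H(L')\le(1+\|B\|)^{3d/2}\,H(V)\,H(L).\tag{3.6}$$

*Proof* Put $W=L\cap V$ and $\beta=1+\|B\|$. Consider the two kernels of $B$ on $W$,

$$R=\{u\in W:Bu\perp W\},\qquad R'=\{u\in W:u\perp BW\}.$$

If $u$ lies in either of them, then $\langle Bu,u\rangle=0$. By (3.3), $u$ minimizes this quadratic form on $W$, so $\langle Bu,v\rangle+\langle Bv,u\rangle=0$ for all $v\in W$. Hence $R=R'$. Lemma 2.5 with $X=Y=W$ and $A=B$ now gives

$$H(R)\le\beta^{d/2}H(W).\tag{3.7}$$

Apply Lemma 2.5 again, with

$$X=R\times V^\perp,\qquad Y=L,\qquad A(u,\lambda)=Bu+\lambda.$$

If $(u,\lambda)\in L'$, then $Bu\in L^\perp+V^\perp=W^\perp$, so $u\in R$. Therefore $X_0=L'$. A vector $y\in L$ belongs to $Y_0$ exactly when $y\in V$ and $y\perp BR$. Since $BR\perp W$, this means $Y_0=W$. Consequently

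$$H(L')H(W)\le\beta^dH(R)H(V)H(L).$$

Substituting (3.7) and cancelling $H(W)$ yields (3.6). $\square$

We can now prove the main result.

**Theorem 3.1** *Suppose that* (A1)–(A3) *hold and $x^g$ is rational. Then Algorithm 1 either correctly reports that $S_m=\emptyset$ or returns the exact solution of* (1.1)*. Its running time is polynomial in $n$, $m$, $\log\alpha$ and the bit length of $x^g$. Moreover, $S_m$ is a polyhedron over which separation and exact linear optimization can be done in polynomial time.*

*Proof* Correctness follows from Lemma 3.1. We bound the stored data and then the work.

(a) *Dimension.* Each base polyhedron has rank at most $n$, and Step 3 preserves the total rank by (2.5). After Step 3 all blocks have positive rank, and Step 4 adds at most one block. Hence at the end of each iteration $k\le nm+1$, and $d=O(n^2m)$.

(b) *The subspace $L$.* By Lemma 2.3(ii), every base polyhedron is defined by constraints whose coefficient rows are integer vectors with entries bounded by $2\alpha^2$. Only their right-hand sides depend on $\bar x$. For any face $\Phi$, some of these rows span $(\operatorname{dir}\Phi)^\perp$, so

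$$H(\operatorname{dir}\Phi)\le(2n\alpha^2)^n.$$

By (2.4) and Lemma 2.4(i), $H(V)\le(2n\alpha^2)^d$. Also $\|B\|\le n\alpha$. By Lemma 2.4(iv), deleting coordinates does not increase the height, and Step 4 multiplies it by at most $2^{O(d)}$. Lemmas 3.1 and 3.2 show that one iteration increases $\log H(L)$ by at most $O(d\log(n\alpha))$. Therefore, throughout the algorithm,

$$\log H(L)=O\big(n^2m^2\log(n\alpha)\big).\tag{3.8}$$

By Lemma 2.4(iii), the stored basis of $L$ has polynomial length.

(c) *The points $z$.* Let $\Delta_i$ be the least common denominator of the coordinates of all points $z$ formed up to iteration $i$. Let $\rho_i$ be the maximum of $1$ and the absolute values of these coordinates. Thus $\Delta_0=\rho_0=1$. The coordinates of the points $\bar x$ are among those counted.

In iteration $i$, write (3.2) as a linear system. For a block $\Psi_j$ that is a face of a base polyhedron, use the defining constraints that are tight on it. The other blocks $\Psi_j$ are cones, so their affine hulls are subspaces. For all subspaces involved, use the integer spanning vectors of Lemma 2.4(iii).

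After discarding dependent rows, we obtain a system with an integer matrix $A$ and a right-hand side $b$ such that

$$|A_{jl}|\le\Lambda,\qquad \Delta_{i-1}b\text{ is integral},\qquad\|b\|_\infty\le\Lambda\rho_{i-1}.$$

By (b), we can choose $\Lambda$ independent of $i$, with $\log\Lambda$ polynomial in $n,m,\log\alpha$. Since $z'=A^T(AA^T)^{-1}b$, Cramer's rule gives

$$\Delta_i\le\Lambda'\Delta_{i-1},\qquad\rho_i\le\Lambda'\rho_{i-1},\qquad\Lambda'=(d\Lambda)^{O(d)}.$$

Hence all points $z$ and $\bar x$ have polynomial length. The same then holds for the constraints of all base polyhedra and for the stored affine hulls of their faces.

(d) *Work per iteration.* The presentations needed in one iteration are built from the stored data in a fixed number of layers:

1. The base polyhedra are presented by the oracle for $C$ and by Lemma 2.3(ii).
2. Their faces are intersections with stored affine subspaces.
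3. The remaining blocks are normal cones of these faces, or polars of such cones. The polar of a cone is its normal cone at the origin.
4. Products, intersections and a projection give $P$ and $S_{i-1}$.
5. Lemma 2.2 and a further intersection give $S_i$, $\operatorname{Sol}(S_{i-1},G)$ and $P'$.

No layer calls a presentation of a solution set from an earlier iteration. So these presentations, and with them $G$ and $w^\circ$, are obtained in time bounded by one polynomial independent of $i$.

The span of $N_j$ is found by Lemma 2.1(ii), and it determines $\operatorname{dir}\Phi$ in (2.4). A point of $\Phi$ is also available: $s_j^\circ$ in the first row, and any point of $\Phi_0$ in the other two. This gives $\operatorname{aff}\Phi$ and hence the stored form of the new blocks. The rest of Steps 3 and 4 is Gaussian elimination.

The same layers give a presentation of $S_m$. The final projection and the last assertion follow from Lemmas 2.1 and 2.2. $\square$

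When the data are explicit and affine, a different starting description makes the solution set explicit as well.

**Theorem 3.2** *Let $C=\{x:Ax\le b\}$ be given by $p$ rational inequalities, and let $F_1,\dots,F_m$ be rational affine maps satisfying* (A2)*. In time polynomial in the total input length, one can detect that $S_m=\emptyset$ or compute rational $A',D',b'$ such that*

$$S_m=\{x:A'x+D's=b'\text{ for some }s\in\mathbb R^p_+\}.$$

*Proof* Clear denominators, and start Algorithm 1 with $z=(0,b)$, $L=\{(x,-Ax):x\in\mathbb R^n\}$ and $p$ blocks $[0,\infty)\subset\mathbb R$. The initial height is at most $(1+\|A\|)^n$. The preceding proofs apply to these one-dimensional blocks, with $d=n+p$. By (2.4) and (2.5), Step 3 replaces each half-line by exactly one half-line with endpoint $0$. Changing the signs of some coordinates gives the stated form. $\square$

**Remark 3.2** (i) Theorem 3.1 covers hierarchical fixed point problems, with $F_i=I-T_i$ and $T_i$ nonexpansive and piecewise affine.

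(ii) It also covers levels of the form $0\in\mathcal A(x)+N_{S_{i-1}}(x)$, where $\mathcal A$ is maximal monotone and its resolvent $J$ is as in (A1) and can be evaluated. Subdifferentials of convex piecewise linear-quadratic functions, such as $\|\cdot\|_1$, have piecewise affine resolvents [13, Chap. 12]. For each such level, add a free variable $u$ and use the operator

$$(x,u)\mapsto\big(x+u-J(x+u),\ J(x+u)-x\big).$$

If $a,b,j$ are increments of $x,u,J(x+u)$, the inner product that tests monotonicity equals $\|a-j\|^2+\langle j,a+b-j\rangle$. This is nonnegative because $J$ is firmly nonexpansive. The solutions on $S_{i-1}\times\mathbb R^n$ are the pairs with $u\in\mathcal A(x)$ and $-u\in N_{S_{i-1}}(x)$.

(iii) The algorithm assumes (A2) and does not test it. It relies on the ellipsoid method, and we make no claim about practical speed. For fixed $m$, repeated use of Lemma 2.2 makes (A3) unnecessary. We do not know whether (A3) can be dropped when $m$ is part of the input.

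The next two examples concern weaker forms of (A2).

**Example 3.1** *Convex solution sets do not suffice.* In $\mathbb R^{m+2}$ with coordinates $(u,v_0,\dots,v_m)$, let $C=\{v_0=2u\}$. Let $F_i$ have $u$-component $v_i$, $v_{i-1}$-component $-v_{i-1}$, and all other components zero. Put $t_j=2^{2^j}$, and suppose that $S_{i-1}=\{v_j=t_ju,\ j<i\}$. The condition $F_i(x)\perp S_{i-1}$ reads $v_i=t_{i-1}v_{i-1}$, that is, $v_i=t_iu$. By induction all $S_i$ are subspaces. Yet every nonzero rational point of $S_m$ needs at least $2^m$ bits, including the projection of $x^g=(1,2,0,\dots,0)$.

**Example 3.2** *One Minty solution does not suffice.* Let $m=1$, $C=[0,1]^n$ and $F_1(x)=Mx$, where $M$ is the adjacency matrix of a graph. The inequality in (2.1) holds for the solution $x=0$. The set $S_1=\{x\in C:\langle Mx,x\rangle=0\}$ consists of the points supported on independent sets. Its squared distance from $x^g=(1,\dots,1)$ is $n$ minus the independence number. So (1.1) is NP-hard under this weaker assumption.

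## 4 The regularized problems and their complexity

For $m=1$, the Tikhonov method solves VI$(C,F_\epsilon)$ with $F_\epsilon(x)=F_1(x)+\epsilon(x-x^g)$. This is also the proximal subproblem with center $x^g$. We allow a relative error $\sigma$ of the type used in [17], and ask for $x\in C$ and $r\in\mathbb R^n$ with

$$\langle F_\epsilon(x)-r,u-x\rangle\ge0\quad\forall u\in C,\qquad\|r\|\le\sigma\epsilon\|x-x^g\|.\tag{4.1}$$

For $\sigma=1$, every solution of the original problem qualifies. Under (A2), every smaller tolerance is hard, even if the solver may choose $\epsilon$.

**Theorem 4.1** *Fix a rational $\sigma\in[0,1)$. The following problem is PPAD-hard. The input is a rational simplex $C$ having $0$ and $x^g$ among its vertices, and a rational map $F_1(x)=Mx$ with $\langle Mx,x\rangle>0$ on $C\setminus\{0\}$, so that $S_1=\{0\}$ and* (A2) *holds. The task is to find rational $\epsilon\in(0,1]$, $x\in C$ and $r$ satisfying* (4.1)*.*

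*Proof* We reduce from the following problem. Given a rational matrix $A\in[1,2]^{n\times n}$ and a rational $\xi\in(0,1/8]$, find a probability vector $\pi$ such that

$$\pi_i>0\ \Longrightarrow\ (A\pi)_i\le(A\pi)_j+\xi\quad\forall j.\tag{4.2}$$

This is PPAD-hard by the usual symmetrization. Given a bimatrix game $(R_1,R_2)$ with payoffs in $[1/2,1]$, obtain $A$ by subtracting each entry of $\left(\begin{smallmatrix}0&R_1\\R_2^T&0\end{smallmatrix}\right)$ from $2$. One of the two parts of $\pi$ has mass at least $1/2$, and (4.2) then forces the other to have mass at least $1/4-\xi\ge1/8$. Normalizing the two parts gives an $8\xi$-well-supported equilibrium of the game. Finding one, with $\xi$ part of the input, is PPAD-hard [4].

Put $\eta=(1-\sigma)\xi/32$ and $\kappa=8/(1-\sigma)$. Let $U$ be the invertible matrix with columns $g_1=e_1$ and $g_i=e_1+\eta e_i$ for $i\ge2$. Define

$$C=\operatorname{conv}\{0,g_1,\dots,g_n\},\qquad x^g=e_1,\qquad M=\kappa\,U^{-T}AU^{-1}.$$

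Write $x\in C$ as $x=Uy$ with $y\ge0$ and $s:=\sum_iy_i\le1$. Then

$$\langle Mx,x\rangle\ge\kappa s^2,\qquad\|x\|\le2s,\qquad\|x-x^g\|\le1.$$

In particular the instance is of the stated kind.

Suppose that (4.1) holds, and put $h=x^g-x+r/\epsilon$. Then $\|h\|\le2$ and $F_\epsilon(x)-r=Mx-\epsilon h$. Taking $u=0$ gives $\kappa s^2\le4s$, so $s\le(1-\sigma)/2<1$. The constraint $s\le1$ is therefore inactive, and (4.1) implies

$$\kappa(Ay)_i\ge\epsilon\langle h,g_i\rangle\quad\forall i,\qquad\text{with equality if }y_i>0.\tag{4.3}$$

We have $\langle h,e_1\rangle\ge1-s-\sigma\ge(1-\sigma)/2$ and $|\langle h,g_i-e_1\rangle|\le2\eta$. Hence $\langle h,g_i\rangle\ge(1-\sigma)/4$ for every $i$. Since $(Ay)_i\le2s$, it follows from (4.3) that $s>0$ and $\epsilon/(\kappa s)\le8/(1-\sigma)$.

Let $\pi=y/s$. If $\pi_i>0$, then (4.3) gives, for all $j$,

$$(A\pi)_i-(A\pi)_j\le\frac{\epsilon}{\kappa s}\langle h,g_i-g_j\rangle\le\frac{32\eta}{1-\sigma}=\xi.$$

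Thus $\pi$ satisfies (4.2). $\square$

Theorem 4.1 concerns the class of [6]. Its operators need not be pseudomonotone on all of $C$.

For monotone affine levels, a regularized problem VI$(C,\sum_i\omega_iF_i)$ is easy to solve once its weights are written down. The difficulty then lies in the weights themselves.

**Theorem 4.2** *For every $m\ge2$ there are monotone affine maps $F_1,\dots,F_m$ on $C=\mathbb R^{2m-2}$, with coefficients in $\{0,\pm1\}$ and $S_m=\{0\}$, having the following property. If $\omega_1,\dots,\omega_m>0$ and* VI$(C,\sum_i\omega_iF_i)$ *has a solution of norm at most $1/3$, then*

$$\omega_1/\omega_m\ge2^{\,2^{m-1}-1}.$$

*Proof* Use coordinates $(a_j,b_j)$, $j=1,\dots,m-1$. In the $j$th coordinate plane, let $F_j$ contribute $(a_j,0)$, let $F_{j+1}$ contribute $(b_j+1,-a_j)$, and let $F_m$ contribute $(0,b_j)$. For $j=m-1$ the last two contributions are added. All other contributions are zero.

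The linear part of each $F_i$ is the sum of a nonnegative diagonal matrix and a skew-symmetric matrix, so $F_i$ is monotone. By induction $S_i=\{a_1=\dots=a_i=0\}$ for $i<m$, and then $S_m=\{0\}$.

Normalize $\omega_m=1$. The regularized problem reads

$$\omega_ja_j+\omega_{j+1}(b_j+1)=0,\qquad b_j=\omega_{j+1}a_j\qquad(j=1,\dots,m-1).$$

Hence $b_j=-\omega_{j+1}^2/(\omega_j+\omega_{j+1}^2)$, and $|b_j|\le1/3$ forces $\omega_j\ge2\omega_{j+1}^2$. Induction from $j=m-1$ down to $j=1$ gives the claim. $\square$

On these instances, rational weights that reach accuracy $1/3$ have exponentially many binary digits. Algorithm 1 solves the same instances exactly in polynomial time.
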